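# The Price of Forgetting: Memoryless Flow and Diffusion Models with Total Noise $4d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward fine-tuning by stochastic optimal control reaches the tilted distribution when the sampler is *memoryless*, meaning that its output is independent of its initial noise. In the framework of Adjoint Matching, the diffusion coefficient depends only on time, and this takes infinite total noise. We determine how much noise is needed when the coefficient may also depend on the state. For every regular base model in dimension $d\ge2$, the threshold is exactly $4d$. More generally, the infimum of the total noise that brings the maximal correlation between input and output down to $\rho$ is $4d(1-\rho)/(1+\rho)$. It is approached by bounded, continuous coefficients driven by one scalar Brownian motion. We also show that the phenomenon disappears in dimension one, and for bounded, uniformly nondegenerate, locally Lipschitz coefficients.

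## 1 Introduction

A Flow Matching or diffusion model turns Gaussian noise $X_0$ into a sample $X_1\sim p^{\rm base}$. Given a reward $r$, a standard goal of fine-tuning is to sample instead from the tilted distribution
$$p^*(x)\propto p^{\rm base}(x)\exp(r(x)).\tag{1}$$
Domingo-Enrich, Drozdzal, Karrer and Chen (2024), henceforth DDKC, showed that KL-regularized control of the sampler generally misses (1), and that the bias vanishes if $X_0$ and $X_1$ are independent. They obtain independence by adding noise to the sampler without changing its time marginals.

Their noise schedule is singular. For the usual linear interpolation it is $\sigma(t)^2=2(1-t)/t$, and their Proposition 1 allows only schedules that are not square integrable at $t=0$. Implementations offset, clip or rescale the singularity (DDKC, App. G.1; Guo et al., 2026; Tauberschmidt et al., 2025).

All these schedules are independent of the state. We remove that restriction and ask: *how much noise does a sampler need in order to forget its starting point?* Our contributions are:

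(i) We show that for $d\ge2$ the threshold is $4$ per dimension, for every regular data distribution and interpolation schedule.

(ii) We find the exact tradeoff below the threshold. It determines the smallest worst-case bias that a noise budget allows for weak rewards.

(iii) We construct near-optimal samplers explicitly. They have strong solutions, and fine-tuning the memoryless ones yields (1) exactly.

(iv) We prove that the construction needs both a second dimension and degenerate noise.

Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 describes the construction. The proofs are in the appendices.

## 2 Preliminaries on dynamical generative models

Let $\gamma=\mathcal N(0,I_d)$. The reference flow is $\bar X_t=\beta_t\bar X_0+\alpha_t\bar X_1$, where $\bar X_0\sim\gamma$ and $\bar X_1\sim p^{\rm base}$ are independent. Here $\alpha,\beta\in C^1([0,1])$ are respectively nondecreasing and nonincreasing, with $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$, and $\beta_t>0$ for $t<1$. Write $p_t$ for the density of $\bar X_t$, and define the score and velocity
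$$\mathfrak s(x,t)=\nabla\log p_t(x),\qquad v(x,t)=\mathbb E[\dot\beta_t\bar X_0+\dot\alpha_t\bar X_1\mid\bar X_t=x].$$
The flow map $T_t$ of the ODE $\dot x=v(x,t)$ pushes $\gamma$ to $p_t$.

Like DDKC, we treat the base model as perfectly trained. We also assume that it is *regular*: $v$ is continuous on $\mathbb R^d\times[0,1]$, and each of its $x$-derivatives of order at least one is bounded and continuous. This holds, for example, for any compactly supported distribution smoothed by an arbitrarily narrow Gaussian.

The samplers of DDKC have diffusion coefficient $\sigma(t)I$ and drift $v+\frac12\sigma(t)^2\mathfrak s$. Integrating the expression in their Proposition 1 turns their criterion for memorylessness into
$$\int_0^t\frac{\sigma(s)^2}{\beta_s^2}\,ds=\infty\quad\text{for }t>0.\tag{2}$$

## 3 State-dependent noise schedules from a common perspective

Let $\sigma(x,t)\in\mathbb R^{d\times m}$ be Borel, and suppose that $a=\sigma\sigma^\top$ is in $W^{1,1}_{\rm loc}$ as a function of $x$. The sampler that keeps both the marginals $p_t$ and the probability flow velocity $v$ is
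$$dX_t=(v+\mu)(X_t,t)\,dt+\sigma(X_t,t)\,dB_t,\qquad \mu=\frac{\nabla\cdot(p_ta)}{2p_t}=\tfrac12a\mathfrak s+\tfrac12\nabla\cdot a.\tag{3}$$
By a *solution* we always mean a weak solution on $[0,1]$ with $X_t\sim p_t$ for every $t$. Matrix norms are Frobenius norms.

**Definition 1 (Admissible schedule).** A schedule $\sigma$ is admissible if $\int_0^1\mathbb E\big[(|\mu|+\|\sigma\|^2)(\bar X_t,t)\big]dt<\infty$ and:

- **(A1)** A solution exists, and two solutions with the same $X_0$ and $B$ coincide.
- **(A2)** The reversal $X_{1-t}$ is a weak solution of the noising SDE, whose drift is $(-v+\mu)(\cdot,1-t)$ and whose diffusion coefficient is $\sigma(\cdot,1-t)$.

Both conditions are classical for Lipschitz coefficients; see Haussmann and Pardoux (1986) for (A2). Condition (A2) is also the property that DDKC establish in their Proposition 4.

The *total noise* of a schedule is the state-dependent version of the integral in (2), summed over coordinates. Its *memory* is the maximal correlation between its endpoints:
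$$N(\sigma)=\mathbb E\int_0^1\frac{\|\sigma(X_t,t)\|^2}{\beta_t^2}\,dt,\qquad \rho(\sigma)=\sup_{f,f'}\operatorname{Corr}\big(f(X_0),f'(X_1)\big).$$
The sampler is memoryless exactly when $\rho(\sigma)=0$.

To treat all base models together, we pull the sampler back to noise coordinates:
$$Z_t=T_t^{-1}(X_t),\qquad \hat\sigma(z,t)=\nabla T_t(z)^{-1}\sigma(T_t(z),t).$$

**Lemma 1 (Noise coordinates).** The schedule $\sigma$ is admissible if and only if $\hat\sigma$ is admissible for the stationary model $v=0$, $p_t=\gamma$. In that case $Z$ is its solution. Moreover, $\|\hat\sigma(z,t)\|\le\|\sigma(T_t(z),t)\|/\beta_t$.

## 4 The total noise needed for memoryless fine-tuning

### 4.1 Memory measures the initial value function bias

For bounded measurable $r$, fine-tuning adds $\sigma u$ to the drift in (3) and minimizes
$$\mathbb E^u\Big[\tfrac12\int_0^1|u_t|^2dt-r(X_1)\Big].\tag{4}$$
We use the weak formulation. The control $u$ is progressively measurable, and its stochastic exponential is a martingale that defines $\mathbb P^u$. The next proposition extends the analysis of DDKC to admissible schedules.

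**Proposition 1.** For admissible $\sigma$, problem (4) has an optimal feedback control $u^*(x,t)$.

(i) The optimal terminal law equals (1) for every bounded $r$ if and only if $\rho(\sigma)=0$.

(ii) For the reward $\lambda r$, compare the increase in $\mathbb E\,r(X_1)$ given by (4) with the increase given by (1). As $\lambda\to0$, the fraction lost tends to $\operatorname{Var}\mathbb E[r(X_1)|X_0]/\operatorname{Var}r(X_1)$. Its supremum over nonconstant $r$ is $\rho(\sigma)^2$.

(iii) If $\rho(\sigma)=0$, the optimal marginals solve the continuity equation with velocity $v+\frac12\sigma u^*$.

### 4.2 The sharp threshold

**Theorem 1 (Price of forgetting).** For every regular base model in dimension $d\ge2$ and every $\rho\in[0,1)$,
$$\boxed{\ \inf\{N(\sigma):\ \sigma\text{ admissible},\ \rho(\sigma)\le\rho\}=4d\,\frac{1-\rho}{1+\rho}.\ }$$
The infimum is approached by bounded continuous schedules with $m=1$. It is unchanged if $N(\sigma)$ is replaced by $\int_0^1\sup_x\|\sigma(x,t)\|^2\beta_t^{-2}dt$.

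Thus any budget above $4d$ allows one schedule for which fine-tuning is unbiased for every bounded reward. For a budget $N<4d$, every schedule is biased for some reward, and the infimum of the worst-case loss in Proposition 1(ii) is
$$\Big(\frac{4d-N}{4d+N}\Big)^2.$$
For comparison, a standard stationary Ornstein–Uhlenbeck process with quadratic variation $N$ has maximal correlation $e^{-N/2d}$. The optimal curve is the $(1,1)$ Padé approximant of this exponential, stopped when it reaches zero.

### 4.3 When finite noise is not enough

**Theorem 2 (Obstructions).** Let $\sigma$ be admissible.

(i) If $d=1$, then $\rho(\sigma)\ge2^{-1-500N(\sigma)}$.

(ii) In any dimension, let $\Lambda(t)=\int_0^t\sup_x\|\sigma(x,s)\|^2ds$ and suppose that $\Lambda(1)<\infty$. Suppose also that each interval on which $\Lambda$ is not constant contains a subinterval on which:

- $\sigma$ is locally Lipschitz in $x$, uniformly in $t$; and
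- the eigenvalues of $a$ are bounded above and away from zero.

Then $\rho(\sigma)>0$.

The constants in (ii) may vary arbitrarily between subintervals. So irregularity in time does not suffice on its own, even with infinitely many singular times.

## 5 Constructing a near-optimal memoryless sampler

### 5.1 Exchanging memory with a second variable

Consider a pair $W=(U,Y)$ driven by one Brownian motion through a deterministic profile $g(t)\in\mathbb R^2$:
$$dW_t=-gg^\top W_t\,dt+\sqrt2\,g\,dB_t.\tag{5}$$
This is (3) for the stationary model in the plane. We have $W_1=\Gamma W_0+\text{independent Gaussian noise}$, where $\Gamma$ is the time-one propagator of $\dot w=-gg^\top w$.

Noise on $U$ alone can only shrink $\Gamma_{11}$ exponentially. Correlated noise can push it to zero by passing part of the memory to $Y$.

**Lemma 2 (Exchange).** For $\rho\in[0,1)$ and $\varepsilon>0$, there is $g\in C_c^\infty((0,1);\mathbb R^2)$ with
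$$\Gamma_{11}=\rho,\qquad 2\int_0^1g_1^2\,dt\le4\,\frac{1-\rho}{1+\rho}+\varepsilon.$$

In the limit $\varepsilon\to0$, the first column of the propagator follows the semicircle from $(1,0)$ to $(\rho,0)$. Two problems remain: the noise on $Y$ is large, and $Y$ must be forgotten as well.

### 5.2 Storing memory in fine digits

For the first problem, cut a second coordinate into short intervals. Let $Y$ be its position inside its interval, reparametrized to be standard Gaussian. Large noise on $Y$ is then tiny noise in space.

For the second problem, we want to resample $Y$ before and after the exchange. This is the original task on a smaller scale, and fine digits of the first coordinate can serve as its storage. This leads to a recursion.

> **Algorithm 1: Forget$(n)$ on a time interval**
>
> Let $U_n$ be the Gaussianized position inside a cell of width $K^{-n}$, along $z_1$ for even $n$ and along $z_2$ for odd $n$. For $n=0$, take $U_0=z_1$.
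>
> 1. On the first third, run Forget$(n+1)$.
> 2. On the middle third, run the exchange (5) on $(U_n,U_{n+1})$.
> 3. On the last third, run Forget$(n+1)$.

The exchanges occupy the gaps of the Cantor set. There are $2^n$ of them at depth $n\ge1$, each costing $O(n^2K^{-2n})$, so only the top one matters as $K\to\infty$. Although the recursion has no base case, it defines an admissible schedule.

**Proposition 2.** For $\rho\in[0,1)$ and $\varepsilon>0$, the stationary model in $\mathbb R^2$ has a bounded, continuous, admissible schedule $\hat\sigma$ with $m=1$ such that
$$\int_0^1\sup_z\|\hat\sigma(z,t)\|^2dt\le4\,\frac{1-\rho}{1+\rho}+\varepsilon.$$
Its transition operator from time $0$ to time $1$ is a tensor product of two Markov operators that preserve $\mathcal N(0,1)$. The first has $L^2$ norm at most $\rho$ on centered functions.

Applying this to each coordinate in turn gives the upper bound in Theorem 1.

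## 6 Related work

**Removing the initial value function bias.** The closest work is DDKC, to whom the memoryless property and its use in fine-tuning are due. Uehara et al. (2024) instead tilt the initial law. Tauberschmidt et al. (2025) use constant multiples of the DDKC schedule, which still satisfy (2). Shin et al. (2026) replace the base dynamics, and Domingo-Enrich, Du and Albergo (2026) compare control with other formulations of tilting. Domingo-Enrich and Han (2026) derive adjoint losses for state-dependent diffusions. We know of no earlier determination of the least noise needed for memorylessness.

**Backward uniqueness and dissipation.** Pliś (1963) and Miller (1974) built parabolic equations with a nonzero solution that vanishes in finite time by moving to ever finer scales. Hess-Childs and Rowan (2025) iterate cell averaging across scales, using a divergence-free drift, to dissipate all data on a torus as the diffusivity vanishes. We borrow the multiscale viewpoint from these works. Our concern is the optimal constant, on an unbounded Gaussian space and without any stirring drift.

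**Speed limits.** Our lower bound uses the forward–backward martingale decomposition of Lyons and Zheng (1988), and is in the spirit of thermodynamic speed limits (Shiraishi et al., 2018). Auxiliary memory is known to enlarge what Markovian thermal processes can achieve (Czartowski et al., 2023). Theorem 2 uses the path switching of Karlin and McGregor (1959) and the exponential estimates of Takeda (1989).

## 7 Conclusion

With state-dependent noise in dimension at least two, memorylessness has a finite price that does not depend on the base model. Below that price, the least memory is given by an explicit curve.

The construction settles a question of principle, and we do not propose it as a practical sampler. It uses the flow map of the base model and infinitely many scales, and its drift is integrable but unbounded. In particular, we do not claim that the velocity in Proposition 1(iii) generates a unique flow.

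## References

- Aronson, Serrin (1967). Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.*
- Bogachev, Krylov, Röckner, Shaposhnikov (2015). *Fokker–Planck–Kolmogorov Equations.* AMS.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Czartowski, de Oliveira Junior, Korzekwa (2023). Thermal recall: memory-assisted Markovian thermal processes. *PRX Quantum.*
- Domingo-Enrich, Drozdzal, Karrer, Chen (2024). Adjoint Matching. arXiv:2409.08861.
- Domingo-Enrich, Du, Albergo (2026). A unified perspective on fine-tuning and sampling with diffusion and flow models. arXiv:2605.00229.
- Domingo-Enrich, Han (2026). Adjoint Matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580.
- Guo, Sheng, Yao, Tang (2026). Improved techniques for fine-tuning flow models via adjoint matching. arXiv:2605.06583.
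- Haussmann, Pardoux (1986). Time reversal of diffusions. *Ann. Probab.*
- Hess-Childs, Rowan (2025). A universal total anomalous dissipator. arXiv:2501.18526.
- Karlin, McGregor (1959). Coincidence probabilities. *Pacific J. Math.*
- Kurtz (2007). The Yamada–Watanabe–Engelbert theorem for general stochastic equations and inequalities. *Electron. J. Probab.*
- Lyons, Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque.*
- Miller (1974). Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.*
- Pliś (1963). On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.*
- Shin et al. (2026). Efficient Adjoint Matching for fine-tuning diffusion models. arXiv:2605.11480.
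- Shiraishi, Funo, Saito (2018). Speed limit for classical stochastic processes. *Phys. Rev. Lett.*
- Takeda (1989). On a martingale method for symmetric diffusion processes and its applications. *Osaka J. Math.*
- Tauberschmidt, Fellenz, Vollmer, Duncan (2025). Physics-constrained fine-tuning of flow-matching models for generation and inverse problems. arXiv:2508.09156.
- Uehara et al. (2024). Fine-tuning of continuous-time diffusion models as entropy-regularized control. arXiv:2402.15194.

---

## A Results on admissible schedules

Write $L_t\psi=(2p_t)^{-1}\nabla\cdot(p_ta\nabla\psi)$, so that (3) has generator $v\cdot\nabla+L_t$. Hats denote the corresponding objects in noise coordinates.

### A.1 Proof of Lemma 1: noise coordinates

For test functions $\phi,\psi$, set $\phi_t=\phi\circ T_t^{-1}$ and $\psi_t=\psi\circ T_t^{-1}$. Then $\partial_t\psi_t+v\cdot\nabla\psi_t=0$, and a change of variables gives
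$$\int a\nabla\phi_t\cdot\nabla\psi_t\;p_t\,dx=\int\hat a\nabla\phi\cdot\nabla\psi\,d\gamma.$$
Hence $L_t\psi_t=(\hat L_t\psi)\circ T_t^{-1}$ almost everywhere. Itô's formula now converts solutions in one coordinate system into solutions in the other, in either direction of time. The integrability condition is preserved because $T_t$ and $T_t^{-1}$ have bounded first and second derivatives.

For $t<1$,
$$v(x,t)=\frac{\dot\beta_t}{\beta_t}x+\Big(\dot\alpha_t-\frac{\alpha_t\dot\beta_t}{\beta_t}\Big)\mathbb E[\bar X_1|\bar X_t=x].$$
The coefficient in parentheses is nonnegative. The Jacobian of the conditional expectation is $\alpha_t\beta_t^{-2}\operatorname{Cov}(\bar X_1|\bar X_t=x)\succeq0$. Thus $\nabla v\succeq(\dot\beta_t/\beta_t)I$, and Grönwall's inequality gives $|\nabla T_t\,\xi|\ge\beta_t|\xi|$ for every $\xi$. Apply this to the columns of $\hat\sigma$. ∎

### A.2 Strong solutions and the Markov property

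**Lemma 3.** For admissible $\sigma$, there is a measurable nonanticipating map $G$ such that every solution is $X=G(X_0,B)$. Given $X_s$, the past $(X_t,B_t)_{t\le s}$ and the future $(X_t,B_t-B_s)_{t\ge s}$ are independent.

*Proof.* The Yamada–Watanabe argument couples two solutions with the same $(X_0,B)$ without changing the law of either. It therefore applies under our constraint on the marginals (see Kurtz, 2007), and gives both $G$ and uniqueness of the law of $(X,B)$.

Now glue a past and a future that are conditionally independent given $X_s$. The result solves (3) with the same marginals, and its Brownian increments remain independent of the preceding history. By uniqueness it has the law of $(X,B)$. ∎

### A.3 The forward–backward decomposition

For $s<t$ and a test function $\psi$, define
$$M^{\to}=\psi(X_t)-\psi(X_s)-\int_s^t(v\cdot\nabla\psi+L\psi),\qquad M^{\leftarrow}=\psi(X_s)-\psi(X_t)-\int_s^t(-v\cdot\nabla\psi+L\psi),$$
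with integrals taken along the path. By (3) and (A2), these are increments of a forward and a backward martingale. In particular, $\mathbb E[M^\to|X_s]=0=\mathbb E[M^\leftarrow|X_t]$. Subtraction removes $L$:
$$\psi(X_t)-\psi(X_s)=\int_s^tv\cdot\nabla\psi+\tfrac12(M^\to-M^\leftarrow).\tag{6}$$
The same computation for the coordinates of $Z$ gives vector-valued increments with
$$Z_t-Z_s=\tfrac12(M^\to-M^\leftarrow),\qquad \mathbb E|M^\to|^2=\mathbb E|M^\leftarrow|^2=Q_{s,t}:=\mathbb E\int_s^t\|\hat\sigma\|^2.\tag{7}$$
By Lemma 1, $Q_{0,1}\le N(\sigma)$.

### A.4 Proof of Proposition 1: the bias of fine-tuning

Let $h_t(x)=\mathbb E[e^{r(X_1)}|X_t=x]$ and $d\mathbb P^*=e^{r(X_1)}h_0(X_0)^{-1}d\mathbb P$. A control does not change the law of $X_0$. By Girsanov's theorem, (4) therefore equals
$$\mathrm{KL}(\mathbb P^u\|\mathbb P^*)-\mathbb E\log h_0(X_0).$$

By Lemma 3 we may work in the filtration generated by $(X_0,B)$. Martingale representation gives $h_t(X_t)=h_0(X_0)+\int_0^t\zeta\cdot dB$. This martingale is bounded above and away from zero, so the control $u_t^*=\zeta_t/h_t(X_t)$ realizes $\mathbb P^*$ and is optimal.

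For almost every $t$, $\zeta_t$ is the right derivative of the covariation of $h(X)$ with $B$. It is thus a function of the future at $t$, as well as of the past. By Lemma 3 it is a function of $X_t$, so $u^*$ is a feedback control.

(i) The terminal density of $\mathbb P^*$ relative to $p^{\rm base}$ is $e^{r(x)}\mathbb E[1/h_0(X_0)|X_1=x]$. It gives (1) if $h_0$ is constant. Conversely, if it gives (1), then $\mathbb E[1/h_0]=1/\mathbb Eh_0$, and strict convexity forces $h_0$ to be constant. Finally, $h_0$ is constant for every bounded $r$ exactly when $X_0$ and $X_1$ are independent.

(ii) Expanding in $\lambda$, the two increases are $\lambda\,\mathbb E\operatorname{Var}(r(X_1)|X_0)+O(\lambda^2)$ and $\lambda\operatorname{Var}r(X_1)+O(\lambda^2)$. The law of total variance gives the limit. Bounded functions are dense in $L^2$, which gives the supremum.

(iii) Up to time $t$, the density of $\mathbb P^*$ is $h_t(X_t)/h_0$, a function of $X_t$ alone. Hence $\mathbb E^*M^\leftarrow=0$ in (6). Also $\mathbb E^*M^\to=\mathbb E^*\int_s^t\nabla\psi\cdot\sigma u^*$. Taking expectations in (6) gives the weak continuity equation. ∎

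## B Proofs of Section 5: the construction

### B.1 Proof of Lemma 2: the exchange

Suppose that $y$ is smooth on $[\rho,1]$, with $y(1)=0$ and $D(x):=x+y(x)y'(x)>0$. Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1-\rho$, and set
$$x(t)=1-\int_0^t\chi^2,\qquad g(t)=\chi(t)\,\frac{(1,y'(x(t)))}{\sqrt{D(x(t))}}.$$
The curve $w(t)=(x(t),y(x(t)))$ starts at $(1,0)$ and satisfies $\dot w=-\chi^2(1,y')=-gg^\top w$. Hence
$$\Gamma_{11}=\rho,\qquad 2\int_0^1g_1^2\,dt=2\int_\rho^1\frac{dx}{D(x)}.$$

For small $\xi>0$, take
$$q(x)=(1+\xi-x)(x-\rho+2\xi),\qquad y(x)=\sqrt{q(x)}-\sqrt{q(1)}.$$
The function $q$ is concave and $q(\rho)>q(1)>0$, so $\vartheta(x):=1-\sqrt{q(1)/q(x)}$ lies in $[0,1)$. With $c=(1+\rho-\xi)/2$, we have $q'/2=c-x$, and therefore
$$D=(1-\vartheta)x+\vartheta c.$$
For $x\ge c$, this gives $D\ge c$. For $x\le c$, we have $\vartheta(x)\ge\vartheta(\rho)$, and $\vartheta(\rho)\to1-2^{-1/2}$ as $\xi\to0$. Thus $D\ge c/4$ throughout for small $\xi$.

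At every interior point, $\vartheta\to1$ and $D\to(1+\rho)/2$. Dominated convergence gives $2\int_\rho^1dx/D\to4(1-\rho)/(1+\rho)$. ∎

### B.2 Cell coordinates

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix an integer $K\ge4$ and put $\delta_n=K^{-n}$. Write $z^{[n]}=z_1$ for even $n$ and $z^{[n]}=z_2$ for odd $n$.

For $n\ge1$, the *level-$n$ cells* are the components of $\mathbb R\setminus\delta_n\mathbb Z$ on the $z^{[n]}$ axis. The only level-$0$ cell is $\mathbb R$. Level $n+2$ refines level $n$. An *$n$-rectangle* is the product of a level-$n$ cell and a level-$(n+1)$ cell.

On a level-$n$ cell $I$, let $\nu$ and $F$ be the density and distribution function of $\mathcal N(0,1)$ conditioned on $I$. Put
$$U_n=\Phi^{-1}\circ F,\qquad \omega_n=1/U_n'=\varphi(U_n)/\nu.$$
Under $\gamma$, conditionally on any $n$-rectangle, $(U_n,U_{n+1})$ is standard Gaussian. The function $\omega_n$ extends continuously by zero to the grid. Differentiating $\nu\omega_n=\varphi(U_n)$ gives
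$$\omega_n'(z)=z\,\omega_n(z)-U_n(z).\tag{8}$$
In particular, $\omega_n$ is locally absolutely continuous.

We claim that
$$\omega_n\le\ell_n,\qquad\text{where }\ell_0=1\text{ and }\ell_n=2\delta_n\text{ for }n\ge1.\tag{9}$$
For $n=0$, $\omega_0=1$. For $n\ge1$, let $z_I$ be the midpoint of $I$ and define the density $\tilde\nu\propto e^{-(z-z_I)^2/2\delta_n^2}\nu$, with distribution function $\tilde F$. Then $e^{-1/8}\le\tilde\nu/\nu\le e^{1/8}$.

Caffarelli's (2000) theorem says that the monotone map from $\mathcal N(0,1)$ to a $\delta^{-2}$-strongly log-concave law is $\delta$-Lipschitz. With $\mathcal I=\varphi\circ\Phi^{-1}$, it gives $\mathcal I(\tilde F)\le\delta_n\tilde\nu$. The function $\mathcal I$ is concave, symmetric about $1/2$, and zero at $0$, so $\mathcal I(F)\le e^{1/8}\mathcal I(\tilde F)$. Thus $\omega_n=\mathcal I(F)/\nu\le e^{1/4}\delta_n$, which proves (9).

### B.3 Proof of Proposition 2: the recursive sampler

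Below, $C$ may depend on $\rho$ and $\varepsilon$, but not on $n$ or $K$.

**The schedule.** Let $g^{(0)}$ be given by Lemma 2 with parameters $(\rho,\varepsilon/2)$. For $n\ge1$, define $g^{(n)}$ in two stages:

- On $[0,\frac12]$, take $(0,n\chi_0)$, where $\chi_0\in C_c^\infty(0,\frac12)$ and $\int\chi_0^2=1$.
- On $[\frac12,1]$, take $\sqrt2\,g(2t-1)$, where $g$ is given by Lemma 2 with parameters $(0,1)$.

The first stage has propagator $\operatorname{diag}(1,e^{-n^2})$, and the propagator of the second is a contraction. So for $n\ge1$,
$$\Gamma^{(n)}_{11}=0,\qquad|\Gamma^{(n)}_{12}|\le e^{-n^2},\qquad\sup|g^{(n)}|\le Cn.\tag{10}$$

Call $[0,1]$ the $0$-*block*. Each $n$-block splits into equal thirds: an $(n+1)$-block, an $n$-*gap*, and another $(n+1)$-block. On an $n$-gap $(t_0,t_0+\tau)$, put $g(t)=\tau^{-1/2}g^{(n)}((t-t_0)/\tau)$. In the coordinates $(z^{[n]},z^{[n+1]})$, define
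$$\hat\sigma=\sqrt2\,\big(g_1\,\omega_n(z^{[n]}),\ g_2\,\omega_{n+1}(z^{[n+1]})\big).$$
Set $\hat\sigma=0$ outside the gaps.

On $n$-gaps, $|\hat\sigma|\le C(n+1)3^{n/2}\ell_n$, which tends to zero. Each profile has compact support in its gap, so $\hat\sigma$ is bounded and continuous. Moreover,
$$\int_0^1\sup_z|\hat\sigma|^2dt\le4\,\frac{1-\rho}{1+\rho}+\frac\varepsilon2+C\sum_{n\ge1}2^nn^2K^{-2n}.$$
This is the required bound once $K$ is large.

**Dynamics in a gap.** Put $W=(U_n,U_{n+1})$. By (8), the drift $\hat\mu=(2\gamma)^{-1}\nabla\cdot(\gamma\hat a)$ has first component
$$g_1^2\,\omega_n\omega_n'-g_1\,\omega_n\,(g\cdot W),$$
and an analogous second component. Thus $\int|\hat\mu|\,d\gamma\le C\ell_n|g|^2$, which is integrable in time because $\sum_n2^nn^2\ell_n<\infty$.

Itô's formula shows that $W$ solves (5) for as long as $Z$ is inside an $n$-rectangle. The boundary corresponds to $|W|=\infty$, and (5) does not explode. So from any interior point, the solution on the gap exists, is pathwise unique, and stays in its rectangle. It preserves $\gamma$.

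The stationary solution also satisfies (A2) on the gap. Indeed, $W$ is a Gaussian process whose two-time covariance is the propagator. Reversal transposes the propagator, and since $gg^\top$ is symmetric, the transpose is the propagator of the reversed profile.

**The operator identity.** Let $S_n$ be the transition operator across an $n$-gap. Let $\Pi_n$ resample $z^{[n]}$ from the Gaussian conditioned on its level-$n$ cell. The operators $\Pi_n$ are commuting projections, and $\Pi_n\Pi_{n+2}=\Pi_n$.

Suppose that $U_{n+1}$ is resampled just before an $n$-gap. Then $U_n$ ends the gap as $\Gamma^{(n)}_{11}$ times its initial value, plus an independent centered Gaussian of variance $1-(\Gamma^{(n)}_{11})^2$. Therefore
$$\Pi_{n+1}S_n\Pi_{n+1}=\Pi_n\Pi_{n+1}\quad(n\ge1),\qquad\Pi_1S_0\Pi_1=O_\rho\Pi_1,$$
where $O_\rho$ is the Gaussian transition operator on $z_1$ with correlation $\rho$. Set $R_n=\Pi_n\Pi_{n+1}$ for $n\ge1$. Multiplying on both sides by $\Pi_{n+2}$ gives
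$$R_{n+1}S_nR_{n+1}=R_n\quad(n\ge1),\qquad R_1S_0R_1=(\Pi_2O_\rho\Pi_2)\otimes\Pi_1.\tag{11}$$

**Existence and reversal.** For $n\ge1$, let $\mathcal D_n$ be $[0,1]$ with the interiors of the $n$-blocks removed. Define a Markov process on $\mathcal D_n$ that starts from $\gamma$, follows the SDE on gaps, and crosses each $n$-block using $R_n$.

By (11), these laws are consistent in $n$. Kolmogorov's theorem gives a process on the dense set $\bigcup_n\mathcal D_n$ that is continuous on each closed gap. For $k\ge n$, both $S_k$ and $R_k$ preserve $n$-rectangles, so the oscillation on an $n$-block is at most $2\delta_n$. The process therefore extends continuously to a process $Z$ on $[0,1]$ with marginals $\gamma$.

For a test function $\psi$, consider $\psi(Z_t)-\psi(Z_0)-\int_0^t\hat L\psi$. Keeping only its increments on gaps of depth less than $n$ gives a martingale. The omitted part has $L^1$ norm at most
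$$C_\psi\Big(2^n\delta_n+\sum_{k\ge n}2^kk^2\ell_k\Big)\longrightarrow0.$$
Hence $Z$ solves the martingale problem, and is a weak solution on an extension of the probability space. The Markov property is symmetric in time and (A2) holds on each gap. So the same argument, applied to the reversal, proves (A2) on $[0,1]$.

The transition operator of $Z$ is the last operator in (11). It has the stated form, since $O_\rho$ has norm $\rho$ on centered functions. It remains to prove pathwise uniqueness. We use the elementary bound
$$\mathbb P(\operatorname{dist}(\xi,\delta\mathbb Z)\le\eta)\le4\eta/\delta\qquad\text{for }\xi\sim\mathcal N(0,1),\ \delta\le1.\tag{12}$$

**Every solution respects the rectangles.** Let $Z$ now be any solution. It moves by at most $2\delta_j$ on each $j$-gap with $j\ge1$. The coefficients vanish outside the gaps, so the increment over a $k$-block is the $L^1$-convergent sum of the increments over its gaps. For $k\ge1$, it has size at most $\sum_{j\ge k}2^{j-k}\,2\delta_j\le4\delta_k$.

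Fix an $n$-block with $n\ge1$. The $n$-rectangle containing $Z$ does not change across any gap in this block. It can change across a $k$-block only if a coordinate starts within $4\delta_k$ of $\delta_{n+1}\mathbb Z$. By (12), this happens for some $k$-block with probability at most $32\cdot2^k\delta_k/\delta_{n+1}$, which tends to zero as $k\to\infty$. So, almost surely, the $n$-rectangle is the same at the endpoints of all sub-blocks of the given block.

**Pathwise uniqueness.** Let $Z,Z'$ be solutions with the same initial value and Brownian motion. For $k\ge1$, call a $k$-gap *bad* if they enter it in the same $k$-rectangle but leave it in different level-$(k+2)$ cells.

When they enter in the same rectangle, the noise cancels in $W-W'$. By (9) and (10), their final $z^{[k]}$ coordinates differ by at most $e^{-k^2}|U_{k+1}-U'_{k+1}|$, where the last difference is taken at entry. Both variables in it are standard Gaussian. Markov's inequality and (12) give
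$$\mathbb P(\text{a given }k\text{-gap is bad})\le2e^{-k^2/2}+4K^{k+2}e^{-k^2/2}.$$
There are $2^k$ such gaps. By Borel–Cantelli, almost surely no gap of depth at least some $n_0\ge1$ is bad.

Let $n\ge n_0$, and suppose that the solutions enter an $n$-block in the same $n$-rectangle. By the previous step, they also enter its middle gap in that rectangle. The gap is not bad, so they enter the right-hand $(n+1)$-block in the same $(n+1)$-rectangle. Repeating this, they share rectangles of every depth at the right endpoint of the original block, and hence agree there.

So equality of $Z$ and $Z'$ is preserved across $n$-blocks, as well as on gaps. It follows that $Z=Z'$ on $\mathcal D_n$ for every $n\ge n_0$, and everywhere by continuity. ∎

## C Proofs of Section 4: the threshold and the obstructions

### C.1 Proof of Theorem 1: the price of forgetting

**Lower bound.** Let $c=\mathbb E[Z_0\cdot Z_1]/d$. Since $Z_0=X_0$ and $Z_1=T_1^{-1}(X_1)$ are standard Gaussian, $c\le\rho(\sigma)\le\rho<1$.

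Take the inner product of (7) on $[0,1]$ with $Z_1$. The increment $M^\leftarrow$ is orthogonal to $Z_1$, and $M^\to$ is orthogonal to $Z_0$. Hence
$$2d(1-c)=\mathbb E[Z_1\cdot M^\to]=\mathbb E[(Z_1-cZ_0)\cdot M^\to]\le\sqrt{d(1-c^2)\,Q_{0,1}}.$$
This excludes $c=-1$ and gives
$$N(\sigma)\ge Q_{0,1}\ge4d\,\frac{1-c}{1+c}\ge4d\,\frac{1-\rho}{1+\rho}.$$

**Upper bound.** Divide $[0,\tau]$ into $d$ equal intervals. On the $i$-th, run the time-rescaled schedule of Proposition 2 on $(z_i,z_{i+1})$, with indices modulo $d$ and the other coordinates fixed. Set $\hat\sigma=0$ after time $\tau$. The concatenation is admissible, and rescaling time does not change its cost.

The transition operator is a tensor product of $d$ one-dimensional Markov operators that preserve $\mathcal N(0,1)$. Each is a composition that includes a factor of norm at most $\rho$ on centered functions. Splitting each $L^2(\mathcal N(0,1))$ into constants and centered functions shows that the tensor product has norm at most $\rho$ on centered functions.

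Lemma 1 yields a bounded, continuous, admissible $\sigma$ with $m=1$ and $\rho(\sigma)\le\rho$. If $L$ is the Lipschitz constant of $v$ in $x$, then $T_t$ is $e^{Lt}$-Lipschitz, so
$$N(\sigma)\le\int_0^1\frac{\sup_x\|\sigma(x,t)\|^2}{\beta_t^2}\,dt\le\frac{e^{2L\tau}}{\beta_\tau^2}\,d\Big(4\,\frac{1-\rho}{1+\rho}+\varepsilon\Big).$$
Let $\tau$ and $\varepsilon$ tend to zero. ∎

### C.2 Proof of Theorem 2(i): dimension one

Take two independent solutions $Z,Z'$. At their first meeting after time $s$, swap their future paths and Brownian increments. By symmetry, each swapped path still has marginals $\gamma$, so it is a solution. By Lévy's characterization, the swapped Brownian motions are independent of each other and of the initial values. Lemma 3 shows that swapping preserves the law of the pair.

Let $\pi$ be the law of $(Z_s,Z_t)$, and take intervals $I<I'$ and $J<J'$. Paths that reverse their order must meet, so
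$$\pi(I\times J')\,\pi(I'\times J)\le\pi(I\times J)\,\pi(I'\times J').$$
Take one pair of intervals to be the two half-lines, and let the other pair range over dyadic intervals. It follows that both $\mathbb E[\operatorname{sgn}Z_t|Z_s=z]$ and $\mathbb E[\operatorname{sgn}Z_s|Z_t=z]$ have nondecreasing versions in $z$.

Put $H(s,t)=\mathbb E[\operatorname{sgn}Z_s\operatorname{sgn}Z_t]$. For $s<t<t'$, the Markov property gives $H(s,t')=\int f_-f_+\,d\gamma$, where
$$f_-(z)=\mathbb E[\operatorname{sgn}Z_s|Z_t=z],\qquad f_+(z)=\mathbb E[\operatorname{sgn}Z_{t'}|Z_t=z].$$
Both functions are centered, and their averages on the two half-lines are $\pm H(s,t)$ and $\pm H(t,t')$. Both are nondecreasing, so they have nonnegative covariance on each half-line. Therefore
$$H(s,t')\ge H(s,t)\,H(t,t').$$

By (7), $\mathbb E|Z_t-Z_s|^2\le Q_{s,t}$. If $Q_{s,t}\le1/500$, then
$$\mathbb P(\operatorname{sgn}Z_s\ne\operatorname{sgn}Z_t)\le\mathbb P(|Z_s|\le\tfrac18)+64\,Q_{s,t}<\tfrac14,$$
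so $H(s,t)\ge1/2$. We can partition $[0,1]$ into at most $1+500Q_{0,1}$ such intervals. Hence $\rho(\sigma)\ge H(0,1)\ge2^{-1-500N(\sigma)}$. ∎

### C.3 Proof of Theorem 2(ii): nondegenerate noise

The hypotheses carry over to $\hat\sigma$. Choose $0=t_0<\dots<t_n=1$ so that
$$\int_{t_j}^{t_{j+1}}\sup_z\|\hat\sigma\|^2\,dt\le\frac1{20d},$$
and so that each of $t_1,\dots,t_{n-1}$ is interior to a subinterval as in the hypothesis. To do this, split $[0,1]$ into intervals whose integrals are positive and at most $1/(40d)$, and pick a suitable time in each. If $\Lambda(1)=0$, the claim is immediate.

Put $\Delta_j=Z_{t_{j+1}}-Z_{t_j}$. Each coordinate of either martingale increment in (7) is sub-Gaussian with variance proxy $1/(20d)$. Thus $\mathbb E\,e^{5dM_i^2}\le\sqrt2$ for each such coordinate $M_i$, and convexity gives
$$\mathbb E\,e^{5|\Delta_j|^2}\le\sqrt2.\tag{13}$$

For $R\ge1$, let $\nu_t=f_t\gamma$ be the law of $Z_t$ conditioned on $|Z_0|>2^nR$. We claim that
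$$f_{t_j}(z)\le Ce^{|z|^2}\qquad(0\le j<n),\tag{14}$$
with $C$ independent of $R$. For $j=0$, this follows from the Gaussian tail bound $\gamma(|z|>R')\ge c\,e^{-R'^2}$.

Near $t_j$ with $j\ge1$, the diffusion matrix is nondegenerate and locally Lipschitz, and the drift is locally bounded. Under these conditions, solutions of the Fokker–Planck equation have continuous densities with locally square integrable spatial gradients (Bogachev et al., 2015, Ch. 6). So $f$ is a local weak solution of
$$\partial_tf=\tfrac12\nabla\cdot(\hat a\nabla f)-\tfrac12(\hat az)\cdot\nabla f.$$

We use the local boundedness theorem (Aronson and Serrin, 1967, in its standard $L^1$ form). On a parabolic cylinder of radius $\eta$ where the first-order coefficient is at most $C/\eta$, it bounds a nonnegative solution at the center by a constant times its average. The constant depends only on $d$, $C$ and the ellipticity bounds.

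Apply it at $(z,t_j)$ with $\eta=c/(1+|z|)$, for a small fixed $c$. On this cylinder, the density of $\gamma$ is comparable to its value at $z$. Since $\int f_t\,d\gamma=1$, we obtain $f_{t_j}(z)\le C\eta^{-d}e^{|z|^2/2}$, which proves (14).

On the event $\{|Z_{t_j}|>2R',\ |Z_{t_{j+1}}|\le R'\}$, we have $|\Delta_j|\ge|Z_{t_j}|/2>R'$. The Markov property, (13) and (14) give
$$\begin{aligned}\nu_{t_{j+1}}(|z|\le R')&\le\nu_{t_j}(|z|\le2R')+C\,\mathbb E\big[e^{4|\Delta_j|^2};\,|\Delta_j|>R'\big]\\&\le\nu_{t_j}(|z|\le2R')+\sqrt2\,Ce^{-R'^2}.\end{aligned}$$
Iterating backward from $R'=R$ gives $\nu_1(|z|\le R)\le\sqrt2\,Cn\,e^{-R^2}$, which tends to zero as $R\to\infty$. Independence of $Z_0$ and $Z_1$ would make the left side $\gamma(|z|\le R)$, which tends to one. Hence $\rho(\sigma)>0$. ∎
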